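# Forgetful Agents on Bounded Treewidth: Deterministic Abilities Can Be Approximated, Probabilistic Ones Are NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Model checking PATL under imperfect information and memoryless deterministic strategies is $\Delta_2^P$-complete, just as it is for ATL. In this paper, we ask how far this bound can be lowered when transitions and observations together form a graph of treewidth $w$, with the sets of agents and actions fixed. Bounding $w$ makes ATL tractable, whereas PATL remains $\Delta_2^P$-complete for $w=4$.

Approximation separates the two kinds of memoryless strategies. With deterministic strategies, the best probability that a coalition can guarantee for an "until" goal in a model $\mathcal G$ can be computed to additive error $\varepsilon$ in time $(|\mathcal G|/\varepsilon)^{O(w)}$. This holds without discounting and against fully informed opponents. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor. With probabilistic strategies, it is NP-hard to tell value 1 from a value close to 0, already for one agent, two actions, deterministic transitions and $w=19$.

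## 1 Introduction

Agents in a Multi-Agent System often confuse only situations that are close to each other. A robot may be unsure which lane of a corridor it is in, yet know how far along the corridor it is. A committee member may mix up two applicants of the same round, but not applicants of different rounds. The models of such systems can be large, but they are *narrow*: they can be cut into pieces that share few states and few decisions. Treewidth measures this property, and many hard verification problems become easy when it is bounded.

Belardinelli et al. (2023) studied Probabilistic Alternating-time Temporal Logic (PATL) for forgetful agents, that is, agents with imperfect information and memoryless strategies. They proved that model checking with deterministic strategies is $\Delta_2^P$-complete, so that a stochastic environment does not raise the complexity of ATL. Their lower bound is inherited from ATL and uses no probabilities. It therefore leaves open whether PATL becomes easy on the models where ATL does. They also observed that their algorithm does not extend to probabilistic strategies.

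In this paper, we determine what can be gained on narrow models, for both kinds of strategies. The table summarises the results. Agents and actions are fixed, $w$ is the treewidth of the graph of transitions and observations, and ETH is the Exponential Time Hypothesis.

| Strategies | Thresholds 0 and 1 | Arbitrary thresholds | Value of one modality, up to $\pm\varepsilon$ |
|---|---|---|---|
| deterministic | $f(w)\cdot$ polynomial | $\Delta_2^P$-complete for $w=4$ | $(\lvert\mathcal G\rvert/\varepsilon)^{O(w)}$; the exponent is $\Omega(w)$ under ETH |
| probabilistic | $f(w)\cdot$ polynomial | NP-hard for $w=19$ | NP-hard for $w=19$ and every fixed $\varepsilon<1/2$ |

The column for thresholds 0 and 1 is a routine use of Courcelle's theorem. Our main results are in the last column. Randomisation often makes optimisation easier, but here it destroys approximability. The reason is that an agent can hold long binary numbers in the *exponents* of its probabilities, and a narrow model can check arithmetic on them.

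**Related Work.** The complexity of ATL with forgetful agents is due to Schobbens (2004) and Jamroga and Dix (2006). Belardinelli et al. (2024) place PATL with probabilistic strategies in EXPTIME. Junges et al. (2021) show that the related threshold problems for parametric Markov models are complete for the existential theory of the reals.

For a single agent on unrestricted models, the value is NP-hard to approximate (Bose, Ibsen-Jensen, and Totzke 2024), and deciding whether it equals 1 is NP-complete (Asadi et al. 2025). Brice et al. (2026) prove NP-hardness for fully informed teams that randomise independently. Our Theorem 2 strengthens the two single-agent lower bounds to constant width. Unless P = NP, no reduction that also makes almost-sure winning hard can do this, by Proposition 1.

Width parameters have been studied for turn-based stochastic games with perfect information (Chatterjee et al. 2023). Puchala and Rabinovich (2017) study them for non-stochastic games with imperfect information and perfect recall. Bienstock and Muñoz (2018) solve polynomial constraints of bounded treewidth up to an additive violation. Such violations do not control undiscounted values, because cycles can amplify them exponentially.

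The closest work is that of Mauá, de Campos, and Zaffalon (2012a; 2012b) on limited-memory influence diagrams. For bounded treewidth and bounded domains, they prove NP-hardness and give a fully polynomial approximation scheme. Exact NP-hardness at some constant width should thus be credited to them. Our Theorem 1 adds explicit small widths, fair coins and $\Delta_2^P$-completeness. Their models are acyclic, have no opponents and never repeat a decision, so randomisation does not help in them. Theorems 2 and 3 concern what happens once cycles are allowed.

We borrow several tools. The stability of values under relative perturbations was used by Solan (2003) and by Frederiksen and Miltersen (2013a). Strategies whose probabilities are powers of one small number appear in Frederiksen and Miltersen (2013b). Hansen, Koucký, and Miltersen (2009) showed that concurrent games can require doubly exponentially small probabilities. The nested formula of Theorem 1 follows Laroussinie, Markey, and Schnoebelen (2001), and its use of primes is the standard reduction to Subset Product (Garey and Johnson 1979).

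## 2 Preliminaries

The finite sets $\mathrm{Ag}$ of agents and $\mathrm{Ac}$ of actions are fixed. Constants hidden by $O(\cdot)$ may depend on them.

**Concurrent Game Structures.** A *CGS*, or *model*, is a tuple $\mathcal G=(St,L,\delta,\ell,\{\sim_a\}_{a\in\mathrm{Ag}})$. The set $St$ of states is finite, and $L(s,a)\subseteq\mathrm{Ac}$ is the non-empty set of actions legal for $a$ at $s$. A *move* $\mathbf c$ consists of one legal action per agent, and $\delta(s,\mathbf c)$ is the distribution of the next state. The function $\ell$ labels states with atomic propositions. Each $\sim_a$ is an equivalence relation on states, and $L(\cdot,a)$ is constant on its classes.

Probabilities are rationals written in binary, and $|\mathcal G|$ is the length of the encoding. The model is *deterministic* if all its probabilities lie in $\{0,1\}$. It *uses fair coins* if they lie in $\{0,\frac12,1\}$.

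**Strategies.** A *decision* of agent $a$ is a class of $\sim_a$ in which $a$ has at least two legal actions. A *probabilistic strategy* of a coalition $C$ assigns a distribution over legal actions to each decision of each member of $C$. Actions are drawn independently, and afresh at every visit. A strategy is *deterministic* if it uses only point distributions. The agents outside $C$ may use arbitrary randomised strategies that depend on the whole history of states.

**Width.** The *graph of $\mathcal G$* has a vertex for each state and for each decision of each agent. Two states are adjacent if some move leads from one to the other with positive probability. A decision is adjacent to the states it contains.

A *tree decomposition* is a tree whose nodes carry sets of vertices, called *bags*. Every edge must lie in some bag, and the bags containing any given vertex must form a non-empty subtree. The *width* of $\mathcal G$ is the least $w\ge1$ for which its graph has a tree decomposition with bags of size at most $w+1$.

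**Markov Chains.** We need the following known consequence of the Markov chain tree theorem.

**Lemma 1.** *Let $P,P'$ be transition matrices on $n$ states with $P'(s,t)=r(s,t)P(s,t)/z(s)$, where $1\le r(s,t)\le R$ and $z(s)>0$. The probabilities of reaching a given set from a given state under $P$ and $P'$ differ by a factor of at most $R^n$.*

*Proof.* The two chains have the same positive transitions. Make the targets absorbing, and also the states that cannot reach a target. A *forest* picks one successor for each remaining state without forming a cycle or a loop. Its weight is the product of the probabilities of the picked transitions.

The probability of reaching the target from $s$ equals the total weight of the forests that lead $s$ to a target, divided by the total weight of all forests (Freidlin and Wentzell 1984, Chapter 6, §3). The factors $z(s)$ cancel in this ratio. The factors $r(s,t)$ multiply each weight by a number in $[1,R^n]$. ∎

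**Exact Covers.** Let $S_1,\dots,S_n$ be non-empty subsets of $\{1,\dots,h\}$. A vector $x\in\{0,1\}^n$ is an *exact cover* if each element lies in exactly one $S_i$ with $x_i=1$. Let $x^*$ be the lexicographically greatest exact cover, or the zero vector if there is none.

**Lemma 2.** *Deciding whether an exact cover exists is NP-hard, and deciding whether $x^*_j=1$ for a given $j$ is $\Delta_2^P$-hard. Under ETH, there is $c_0>0$ such that existence cannot be decided in time $O(2^{c_0h})$, even if each element lies in at most three sets.*

*Proof.* Given a 3-CNF formula, take its variables, clauses and literal occurrences as elements. For each variable and truth value, take the set consisting of the variable and the occurrences falsified by that value. For each occurrence $o$ in a clause $K$, take $\{K,o\}$ and $\{o\}$. List first the sets for the value true, in the order of the variables.

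An exact cover picks one value per variable and a true literal in each clause. Conversely, every satisfying assignment extends to an exact cover. The instance has linear size, and each element lies in at most three sets.

The claims now follow from the corresponding facts about 3-CNF. Satisfiability is NP-hard. Computing a given bit of the lexicographically greatest satisfying assignment is $\Delta_2^P$-hard (Krentel 1988), where the auxiliary variables of the conversion to 3-CNF are ordered last. Under ETH, satisfiability needs time exponential in the number of variables plus clauses (Impagliazzo, Paturi, and Zane 2001). ∎

## 3 Probabilistic ATL

We use the logic and semantics of Belardinelli et al. (2023). Formulas are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle C\rangle\!\rangle^{\bowtie d}\,\mathbf X\varphi\mid\langle\!\langle C\rangle\!\rangle^{\bowtie d}(\varphi\,\mathbf U\,\varphi),$$

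with $d\in[0,1]$ rational and ${\bowtie}\in\{\le,<,>,\ge\}$. We write $\mathbf F\varphi$ for $\mathit{true}\,\mathbf U\,\varphi$. A state $s$ satisfies $\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$ if $C$ has a strategy such that, for all strategies of the other agents, the probability of $\psi$ from $s$ is $\bowtie d$. There are two variants, according to whether the strategies of $C$ are deterministic or probabilistic.

**Values.** Fixing a strategy $\sigma$ of $C$ leaves a Markov decision process for the opponents. A *reply* $\tau$ assigns one joint action of the opponents to each state. The least and the greatest probability of $\psi$ are each attained by a reply that is optimal from all states at once. For rational $\sigma$, both can be computed in polynomial time (Baier and Katoen 2008, §10.6). We define

$$\mathrm{val}^{\ge}=\sup_\sigma\min_\tau\Pr\nolimits_s^{\sigma,\tau}(\psi),\qquad \mathrm{val}^{\le}=\inf_\sigma\max_\tau\Pr\nolimits_s^{\sigma,\tau}(\psi).$$

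The inner minimum or maximum is the *guarantee* of $\sigma$. Whenever the relevant value differs from $d$, it determines the truth of the modality.

Our lower bounds use a single agent $a$ with actions $0$ and $1$. Unless stated otherwise, a state has one legal action and is alone in its class. The *value* of such a model is $\mathrm{val}^{\ge}$ for $\mathbf F\,\mathsf{win}$ at its initial state.

## 4 Strategic Reasoning in Narrow Models

We present two examples, on which the lower bounds will be built.

**An Online Election.** The first is a variant of the online election of Belardinelli et al. (2023). One seat is to be filled, and $2n$ candidates are interviewed in the order $u_1,\dots,u_n,v_n,\dots,v_1$. The voter $a$ cannot tell $u_i$ from $v_i$.

Action 0 rejects the current candidate. After action 1 at $u_i$ or $v_i$, the candidate is still rejected with probability $\theta_i$. Otherwise she is selected and the election ends. A selected $u_i$ accepts the seat with probability $1-2\Theta$, where $0<\Theta<\frac12$, and a selected $v_i$ always accepts. The play ends in a sink, which is labelled $\mathsf{win}$ if the seat has been filled.

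A deterministic strategy is a vector $x\in\{0,1\}^n$. It rejects all the candidates of either half with probability $P(x)=\prod_i\theta_i^{x_i}$. It therefore wins with probability

$$(1-P(x))(1-2\Theta)+P(x)(1-P(x))=(1-\Theta)^2-(P(x)-\Theta)^2. \tag{1}$$

**Races.** A *trial* is an acyclic part of a model with one entry and two exits, success and failure. Since the agent is forgetful, a trial has the same success probability each time it is run.

Take two trials with success probabilities $\alpha$ and $\beta$. The *race of $\alpha$ against $\beta$* first runs the $\beta$-trial, whose success leads to a losing sink. If that trial fails, the $\alpha$-trial is run, and its success *passes* the race. If both fail, the race starts again.

The race is passed with probability $\pi=\frac{(1-\beta)\alpha}{\beta+(1-\beta)\alpha}$, where $\pi=0$ if $\alpha=\beta=0$. Hence

$$\pi\ge1-\frac\beta\alpha\quad\text{if }\alpha>0,\qquad\qquad \pi\le\frac{\alpha}{\alpha+\beta}\quad\text{if }\beta>0. \tag{2}$$

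In particular, $\pi>\frac12$ implies $\alpha>\beta$. A race thus compares two probabilities, however small they are.

## 5 Model Checking Complexity

In this section, we first record what becomes easy on narrow models. We then consider exact thresholds, and finally approximation.

**Proposition 1.** *For both kinds of strategies, a formula $\varphi$ with all thresholds in $\{0,1\}$ can be checked on a model of width $w$ in time $f(w)\,|\mathcal G|^{O(1)}|\varphi|$, for some function $f$.*

*Proof.* We label states bottom-up, so it suffices to treat one modality with atomic operands. For $p\,\mathbf U\,q$, make the states satisfying $q\vee\neg p$ absorbing. In the chain induced by a strategy and a reply, the probability is positive iff a $q$-state is reachable. It is 1 iff a $q$-state is reachable from every reachable state. For $\mathbf X$, only the set of successors matters.

So only the supports of the strategy are relevant. Supports and replies are described by a fixed number of vertex sets, with singleton supports in the deterministic case. The modality is therefore expressed by a fixed monadic second-order formula over the graph of $\mathcal G$, with edges labelled by moves. Such a formula can be evaluated in time $f(w)$ times the size of the graph (Courcelle 1990; Bodlaender 1996). ∎

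This covers ATL, which is the case of deterministic models and deterministic strategies. With other thresholds, the full complexity returns.

**Theorem 1.** *Model checking PATL with deterministic strategies is $\Delta_2^P$-complete on models of width at most 4. For formulas $\langle\!\langle a\rangle\!\rangle^{\ge d}\mathbf F\,\mathsf{win}$, it is NP-complete on models of width at most 2. Both lower bounds hold with one agent, two actions and fair coins.*

*Proof.* We start with width 2. Take an exact cover instance, let $\pi_e$ be the $e$-th odd prime, and let $l$ be least with $2^l>2\pi_h$. Consider the election with

$$\theta_i=\prod_{e\in S_i}\frac{\pi_e}{2^l},\qquad\Theta=\prod_{e=1}^h\frac{\pi_e}{2^l},\qquad d=(1-\Theta)^2.$$

By unique factorisation, $P(x)=\Theta$ iff $x$ is an exact cover. By (1), these are exactly the strategies that win with probability at least $d$.

All probabilities are dyadic, so they can be realised with fair coins. Suppose a step should lead to $y$ with probability $0.b_1\dots b_m$ in binary, and to $z$ otherwise. Use a chain of $m$ coins. On heads, the $j$-th coin leads to $y$ if $b_j=1$ and to $z$ if $b_j=0$. On tails it leads to the next coin, or to $z$ if it is the last. Every transition that ends the election receives its own copy of what follows, so these parts are pendant trees.

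The interview states and decisions are covered by the bags $\{u_i,v_i,u_{i+1}\}$, $\{v_i,u_{i+1},v_{i+1}\}$ and $\{u_i,v_i,D_i\}$, where $D_i$ is the decision containing $u_i$. Coins $k_1,\dots,k_m$ between consecutive interviews $s,y$ are covered by attaching the bags $\{s,y,k_1\},\{y,k_1,k_2\},\dots$ to a bag containing $s$ and $y$. So the width is at most 2.

For $\Delta_2^P$-hardness, put $c_0=u_1$ and add states $c_i,r_i,z_i$ for $1\le i\le n$. The states $c_i$ and $r_i$ join the class $D_i$, and $z_i$ is a decision on its own. Only the states $r_i$ are labelled $\mathsf{ask}$. The new transitions are:

| State | Action 0 | Action 1 |
|---|---|---|
| $c_i$ | $z_i$ | $c_{i-1}$ |
| $r_i$ | a new losing sink | $c_{i-1}$ |
| $z_i$ | $c_{i-1}$ | $r_i$ |

Let $\varphi_0=\mathsf{win}$ and

$$\varphi_{k+1}=\langle\!\langle a\rangle\!\rangle^{\ge d}\Big(\big(\neg\langle\!\langle a\rangle\!\rangle^{\ge1}\mathbf X(\mathsf{ask}\wedge\varphi_k)\big)\ \mathbf U\ \mathsf{win}\Big).$$

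We show by induction on $k$ that, for $1\le j\le k\le n$, we have $r_j\models\varphi_k$ iff $x^*_j=1$.

Let $j\le k+1$. Only states $z_i$ with $i<j$ are reachable from $r_j$. By induction, the left operand of $\mathbf U$ fails at those with $x_i^*=1$, and at no other reachable state. Hence $r_j\models\varphi_{k+1}$ iff some exact cover $x$ has $x_j=1$ and $x_i\ge x^*_i$ for all $i<j$. If $x_j^*=1$, then $x^*$ is such a cover. If $x^*_j=0$, such a cover would be lexicographically greater than $x^*$, which is impossible. Since $\varphi_n$ has polynomial size, hardness follows from Lemma 2.

For the width, take the path that alternates the bags $\{u_i,v_i,c_{i-1},c_i,D_i\}$ and $\{u_i,v_i,c_i,u_{i+1},v_{i+1}\}$. Attach $\{c_{i-1},c_i,D_i,z_i,r_i\}$ to the former, and treat coins and pendant vertices as before. All bags have at most five vertices.

The upper bounds are those of Belardinelli et al. (2023). For each modality and state, we guess a strategy and compute its guarantee in polynomial time. ∎

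This reduction relies on exponentially small differences in value, so one may hope for efficient approximation. Our first main result rules this out for probabilistic strategies, unless P = NP.

**Theorem 2.** *Let $k\ge1$ be fixed or given in unary. With probabilistic strategies, it is NP-hard to distinguish models of value 1 from models of value at most $2^{-k}$. This holds for deterministic models of width at most 19 with one agent and two actions.*

*Proof.* We reduce from the NP-complete Partition problem (Garey and Johnson 1979). Given positive integers $a_1,\dots,a_n$ with sum $2T$, it asks whether some of them sum to $T$. Let $l$ be least with $2^l>2T$.

*A program.* Consider four registers $U,Z,A,B$ and the instructions

$$Z:=0,\qquad Z:=Z/2,\qquad Z:=(Z+U)/2,\qquad A:=A+Z,\qquad B:=B+Z.$$

Each instruction maps the vector $X$ of registers to $\frac12MX$, where $M$ is a matrix of natural numbers with row sums at most 4.

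To *load* an integer $0\le c<2^l$, clear $Z$ and go through the $l$ bits of $c$, least significant first. Use the second instruction for a 0 and the third for a 1. This leaves $Z=cU/2^l$.

Our program loads $2^l-T-1$ and adds $Z$ to both $A$ and $B$. Then, for each $i$, it loads $a_i$ and *chooses* whether to add $Z$ to $A$ or to $B$. Let $N=O(nl)$ be its number of steps.

A *run* resolves the choices and so fixes matrices $M_1,\dots,M_N$. Put $\xi_0=(1,0,0,0)$ and $\xi_t=\frac12M_t\xi_{t-1}$. If $I$ is the set of items added to $A$, then

$$\xi_{N,A}=1+2^{-l}\Big(\sum_{i\in I}a_i-T-1\Big),$$

and the same holds for $B$ with the complement of $I$. Call the run *good* if $\xi_{N,A}<1$ and $\xi_{N,B}<1$. A good run exists iff the Partition instance is positive.

*Strict inequalities.* With each run we associate a system in the variables $X_{t,R}$, where $0\le t\le N$ and $R$ is a register:

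$$(M_tX_{t-1})_R<2X_{t,R}\ \ \text{for all }t\ge1\text{ and }R,\qquad X_{N,A}<X_{0,U},\qquad X_{N,B}<X_{0,U}. \tag{3}$$

If the run is good, then (3) has a finite non-negative solution. Indeed, take $X_0=\xi_0$ and $X_t=\frac12M_tX_{t-1}+(\eta,\eta,\eta,\eta)$ for a sufficiently small $\eta>0$.

Conversely, suppose that (3) has a solution in $[0,\infty]$, with the convention $0\cdot\infty=0$. The inequality $2X_{0,U}<2X_{1,U}$ shows that $X_{0,U}$ is finite. As the matrices are non-negative, induction gives $X_t\ge X_{0,U}\,\xi_t$. Thus $X_{0,U}\,\xi_{N,A}\le X_{N,A}<X_{0,U}$, which forces $\xi_{N,A}<1$. The same holds for $B$, so the run is good.

*The model.* Each variable corresponds to a decision. If the agent plays action 1 there with probability $p$, we give the variable the value $-\log_2p\in[0,\infty]$. A variable that occurs in no inequality gets the value 0.

Let $\Lambda$ be a sum of variables, possibly with repetitions. Its trial is a chain with one state for each summand, placed in the class of that variable. Action 1 continues along the chain, and action 0 fails the trial. The trial succeeds with probability $2^{-\Lambda}$, and it succeeds immediately if the sum is empty.

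An inequality $\Lambda<\Lambda'$ from (3) is tested by the race of $2^{-\Lambda}$ against $2^{-\Lambda'}$. This race has at most six states.

The model is a sequence of stages with entry states $e_1,\dots,e_{N+1}$, followed by a winning sink $e_{N+2}$. Stage $t\le N$ has one *branch* for each instruction available at step $t$. If there are two, $e_t$ is a decision on its own and selects the branch. A branch contains $k$ copies of the race for each of its four inequalities, all in series, and then leads to $e_{t+1}$. Stage $N+1$ has one branch, which tests the last two inequalities of (3) in the same way. All transitions are deterministic, and the model has size polynomial in $N$ and $k$.

*Width.* List the races stage by stage and branch by branch, and take one bag per race. The bag of a race in stage $t$ contains:

- the decisions of $X_{t-1}$, of $X_t$ (if $t\le N$) and of $X_{0,U}$, at most 9 vertices;
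- the states $e_t,e_{t+1}$, the decision at $e_t$ and the common losing sink, at most 4 vertices;
- the states of the race and the state entered on passing it, at most 7 vertices.

These bags cover all edges, and each vertex occurs in consecutive bags. So the width is at most 19.

*Correctness.* Suppose that a good run exists, and let $X$ be a finite solution of its system. The agent selects the branches of this run. In the decision of $X_{t,R}$, it plays 1 with probability $2^{-yX_{t,R}}$, for a parameter $y>0$. Every race that it meets has $\beta/\alpha=2^{-y(\Lambda'-\Lambda)}$, which tends to 0 as $y\to\infty$. By (2), the value is 1.

Now suppose that some strategy wins with probability above $2^{-k}$. This probability is the product of the probabilities of passing the stages, and each of these is a convex combination over branches. So every stage has a branch that is passed with probability above $2^{-k}$. Each race on that branch occurs $k$ times, and is therefore passed with probability above $\frac12$. By (2), its inequality holds. These branches define a run for which (3) has a solution, and that run is good. ∎

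In particular, checking $\langle\!\langle a\rangle\!\rangle^{\ge d}\mathbf F\,\mathsf{win}$ on these models is NP-hard for every fixed rational $0<d<1$. For $d=1$ it takes polynomial time, by Proposition 1.

Our second main result shows that deterministic strategies behave differently, and determines the cost of approximation.

**Theorem 3.** *With deterministic strategies, the following hold.*

*(a) Under ETH, there is $c>0$ such that, for every sufficiently large fixed $w$, no algorithm running in time $O(|\mathcal G|^{cw})$ distinguishes value at least $\frac34$ from value at most $\frac14$ on models of width at most $w$. This holds with one agent, two actions and fair coins.*

*(b) Given a model of width $w$, a state $s_0$, a coalition, a goal $p\,\mathbf U\,q$ and $0<\varepsilon<1$, a strategy whose guarantee is within $\varepsilon$ of $\mathrm{val}^{\ge}$ can be computed in time $(|\mathcal G|/\varepsilon)^{O(w)}$. The same holds for $\mathrm{val}^{\le}$.*

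*Proof.* For the lower bound, let $k=\lfloor(w-4)/8\rfloor$. Take an exact cover instance with $h\ge k$ elements, each in at most three sets. Split the elements into $k$ non-empty groups of size at most $\lceil h/k\rceil$. Within each group, give the elements the weights $1,4,4^2,\dots$.

Let $T_g$ be the total weight of group $g$, and let $a_{g,i}$ be the weight of its elements in $S_i$. Since no carries occur in base 4, a vector $x$ is an exact cover iff $\sum_ia_{g,i}x_i=T_g$ for all $g$.

Let $\kappa=\lceil\log_28k\rceil$. The model has decisions $D_1,\dots,D_n$. The trial for group $g$ visits one state of each decision in turn. At the $i$-th of these states, action 0 proceeds. Action 1 first tosses $2\kappa a_{g,i}$ fair coins, and any tails fails the trial. Under strategy $x$, the success probability is

$$\alpha_g=2^{-2\kappa\sum_ia_{g,i}x_i}.$$

For each $g$, the model races $\alpha_g$ against $2^{-\kappa(2T_g+1)}$, and then $2^{-\kappa(2T_g-1)}$ against $\alpha_g$. The constant trials are chains of coins. The agent wins by passing all $2k$ races.

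If $x$ is an exact cover, then by (2) each race is lost with probability at most $2^{-\kappa}$, so $x$ wins with probability at least $\frac34$. Otherwise some race has $\alpha/\beta\le2^{-\kappa}$, and $x$ wins with probability at most $\frac14$.

To bound the width, put the two sinks and the $4k$ trial entries in every bag. For $i=1,\dots,n$, add $D_i$ and the $i$-th and $(i+1)$-th decision states of the $2k$ non-constant trials. Chains of coins are traversed by adding two consecutive coins at a time. Bags have at most $8k+5$ vertices, so the width is at most $w$.

For fixed $w$, the model is built in time $h^{O(1)}2^{O(h/k)}$, with an absolute constant in the last exponent. An algorithm running in time $O(|\mathcal G|^{cw})$ would thus decide exact cover in time $h^{O(1)}2^{O((c+1/k)h)}$. For small $c$ and large $w$, this contradicts Lemma 2.

For the upper bound, we prove slightly more. A *menu* $\mathcal D$ is a finite set of rational distributions on $\mathrm{Ac}$ that includes the point distributions. We optimise over the strategies that use only distributions from $\mathcal D$, in time $((|\mathcal G|+|\mathcal D|)/\varepsilon)^{O(w)}$, where $|\mathcal D|$ is the length of its encoding. Part (b) is the case of the smallest menu.

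The idea is to guess, in each bag, the *differences* between the values of its states, up to a small *relative* error. Such errors can be charged to the transition probabilities, where Lemma 1 controls them.

*Step 1: making the game stop.* We may assume that $s_0$ satisfies $p\wedge\neg q$. Merge the $q$-states into a sink $\top$, and the states satisfying neither $p$ nor $q$ into a sink $\bot$.

Let $\mu$ be the least positive probability in $\mathcal G$, multiplied by the $|\mathrm{Ag}|$-th power of the least positive probability in $\mathcal D$. Put $m=|St|$ and $\lambda=\varepsilon\mu^m/(4m)$. Modify every step from a non-sink state so that it is diverted to $\bot$ with probability $\lambda$.

Fix a menu strategy and a reply, and consider the chain without diversions. From any state, with probability at least $\mu^m$, it arrives within $m$ steps at $\top$ or at a state that cannot reach $\top$. The expected time until this happens is at most $m\mu^{-m}$. A diversion affects the outcome only if it comes earlier, which has probability at most $\lambda m\mu^{-m}=\varepsilon/4$.

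All guarantees therefore change by at most $\varepsilon/4$, and it suffices to solve the new game within $\varepsilon/2$. In that game a sink is reached almost surely. Minimising the probability of $\top$ is then the same as maximising that of $\bot$. After swapping the sinks if necessary, the coalition maximises the least probability of reaching $\top$.

*Step 2: making transitions local.* Compute a tree decomposition of width $w$ of the original graph, in time $|\mathcal G|^{O(w)}$ (Arnborg, Corneil, and Proskurowski 1987). Make it a rooted binary tree with $N=O(|\mathcal G|)$ nodes and with $s_0$ in the root bag. Delete the merged states, and add $\top$ and $\bot$ to every bag.

A state may have many successors, spread over many bags. We shall choose among them by walking down the tree. For each non-sink state $s$ and move $\mathbf c$, assign every successor $t$ to a node whose bag contains $s$ and $t$. Let $W(s,\mathbf c,i)$ be the total probability of the successors assigned to $i$ or to its descendants.

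Whenever bag $i$ contains $s$ and $W(s,\mathbf c,i)>0$, create a state $(s,\mathbf c,i)$ in which no agent has a choice. It leads

- to each $t$ assigned to $i$, with probability $\delta(s,\mathbf c)(t)/W(s,\mathbf c,i)$;
- to $(s,\mathbf c,j)$, for each child $j$ with $W(s,\mathbf c,j)>0$, with probability $W(s,\mathbf c,j)/W(s,\mathbf c,i)$.

The latter states exist because the bags containing $s$ form a subtree. The move $\mathbf c$ at $s$ now leads to $(s,\mathbf c,i)$, where $i$ is the top node of that subtree. Absorption probabilities are unchanged.

Add each $(s,\mathbf c,i)$ to bag $i$ and to the bag of the parent of $i$, if there is one. Bags now have size at most $b=O(w)$. Every non-sink state has a *home* bag that contains it together with all its successors. Let $n$ be the new number of states, which is polynomial in $|\mathcal G|$.

*Step 3: the algorithm.* For any menu strategy and reply, the probabilities of reaching $\top$ solve a non-singular linear system of polynomial bit size. By Cramer's rule, we can compute a polynomially bounded integer $H$ such that any two distinct entries of any such solution differ by at least $2^{-H}$. Put

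$$\gamma=1/\lceil8nN/\varepsilon\rceil,\qquad\rho=1+\gamma,\qquad J=H/\gamma,$$

so that $\rho^{-J}\le2^{-H}$.

A *sketch* of a bag is a function $u$ on its states with $0=u(\bot)\le u(s)\le u(\top)$ and $u(\top)>0$, in which consecutive distinct values differ by one of $1,\rho^{-1},\dots,\rho^{-J}$. A bag has at most $b!\,(J+2)^b$ sketches.

Two functions $u,u'$ are *$r$-close* on a set if, for all $s,t$ in it, $u'(s)-u'(t)$ equals $u(s)-u(t)$ multiplied by some factor in $[1/r,r]$. For a state $s$ and a distribution $P$ on its successors, write

$$\mathrm{up}(u)=\sum_tP(t)\,\big(u(t)-u(s)\big)^+,\qquad\mathrm{down}(u)=\sum_tP(t)\,\big(u(s)-u(t)\big)^+,$$

where $y^+=\max(y,0)$.

An *annotation* assigns a legal menu item to each decision of the coalition. It also assigns to each original non-sink state one legal menu item per member of the coalition, and to each node $i$ a sketch $u_i$. It is *valid* if the following hold.

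1. The items at each state agree with those at the adjacent decisions.
2. The sketches of adjacent nodes are $\rho$-close on their common states.
3. For each non-sink state $s$ and each joint action of the opponents, the resulting distribution satisfies $\mathrm{down}(u)\le\rho\cdot\mathrm{up}(u)$, where $u$ is the sketch of the home bag of $s$.

Its *score* is $u_{\rm root}(s_0)/u_{\rm root}(\top)$.

Each condition concerns one bag or two adjacent bags, and a bag has $((|\mathcal G|+|\mathcal D|)/\varepsilon)^{O(w)}$ annotations. Working from the leaves upwards, we list the annotations of each bag that extend validly to its subtree. All numbers involved have polynomially many bits. This finds a valid annotation of maximum score within the claimed time. We return the strategy $\sigma$ given by its decisions.

*Step 4: some annotation has a high score.* Take an optimal menu strategy, and let $v(s)$ be its guarantee from $s$. For every non-sink state and every joint action of the opponents, we have $v(s)\le\sum_tP(t)v(t)$. Equivalently, $\mathrm{down}(v)\le\mathrm{up}(v)$.

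In each bag, sort the values of $v$ and round each positive gap between consecutive values down to a power of $\rho$. The gaps lie in $[2^{-H},1]$, so this yields a sketch $u$. Any difference within the bag is a sum of gaps, so it is multiplied by a factor in $[1/\rho,1]$. This gives condition 2. Condition 3 follows from

$$\mathrm{down}(u)\le\mathrm{down}(v)\le\mathrm{up}(v)\le\rho\cdot\mathrm{up}(u).$$

The score of this annotation is at least $v(s_0)/\rho$.

*Step 5: a high score gives a good strategy.* Consider any valid annotation. We glue its sketches into one function $g$ on all states, such that $g$ is $\rho^j$-close to the sketch of each bag at depth $j$. On the root bag, let $g=u_{\rm root}$.

Let $i$ be a node at depth $j$ whose parent has been treated. The states of bag $i$ on which $g$ is already defined are those shared with the parent. They form a set $Y$ containing $\top$ and $\bot$. By condition 2, $g$ and $u_i$ are $\rho^j$-close on $Y$.

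The points $(u_i(s),g(s))$ for $s\in Y$ therefore determine a piecewise linear function $\phi$ on $[0,u_i(\top)]$, all of whose slopes lie in $[\rho^{-j},\rho^j]$. Define $g=\phi\circ u_i$ on the whole bag. This agrees with the earlier values and is $\rho^j$-close to $u_i$.

Depths are at most $N$. Condition 3 now gives $\mathrm{down}(g)\le R\cdot\mathrm{up}(g)$ everywhere, with $R=\rho^{2N+1}$.

Fix any reply to $\sigma$, and let $P$ be the induced chain. Form a chain $P'$ by multiplying the probabilities of the transitions that increase $g$ by $R$, and normalising each row. Under $P'$, the expectation of $g$ does not decrease in any step, and a sink is still reached almost surely. Since $g(\bot)=0$, the chain $P'$ reaches $\top$ from $s_0$ with probability at least $g(s_0)/g(\top)$, which is the score. By Lemma 1, the chain $P$ does so with probability at least $R^{-n}$ times the score.

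Combining this with Step 4, the returned strategy guarantees at least

$$\rho^{-1-n(2N+1)}\,v(s_0)\ \ge\ (1-4nN\gamma)\,v(s_0)\ \ge\ v(s_0)-\varepsilon/2.\qquad∎$$

With deterministic strategies, values for $\mathbf X$ are found by trying all joint actions. Hence part (b) also decides nested formulas, bottom-up, provided that every threshold is more than $\varepsilon$ away from the corresponding value at every state.

The version with menus identifies the source of the hardness in Theorem 2.

**Corollary 1.** *In the setting of Theorem 3(b), let $K\ge1$ be an integer. In time $(K|\mathcal G|/\varepsilon)^{O(w)}$, one can compute a probabilistic strategy whose guarantee is at most $\varepsilon$ worse than that of every strategy whose positive probabilities are all at least $2^{-K}$.*

*Proof.* Let $m=|\mathrm{Ag}|\,|St|$ and $r=1+1/\lceil4m/\varepsilon\rceil$. Given such a strategy, round each positive probability up to a power of $r$, and normalise. The distributions that can arise form a menu of size polynomial in $K|\mathcal G|/\varepsilon$.

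Against every reply, the induced chain changes as in Lemma 1, with $R=r^{|\mathrm{Ag}|}$. The guarantee therefore changes by at most $r^m-1\le\varepsilon/2$. Now run the algorithm on this menu with error $\varepsilon/2$. ∎

The models of Theorem 2 do require much smaller probabilities. Suppose that a strategy wins there with probability above $\frac23$. It then solves (3) for a good run, and every good run has $\xi_{N,A}=1-2^{-l}$. By (2), the final races have $\alpha>2\beta$. Hence

$$X_{0,U}>X_{N,A}+1\ge(1-2^{-l})X_{0,U}+1.$$

Since $X_{0,U}$ is finite, some action is played with a positive probability below $2^{-2^l}$.

## 6 Discussion

This paper examined how far the $\Delta_2^P$ bound for forgetful agents can be improved on narrow models. The agreement between ATL and PATL found by Belardinelli et al. (2023) does not survive this restriction, unless P = NP. At width 4, ATL is polynomial while PATL keeps its full complexity. With deterministic strategies, any inverse-polynomial tolerance restores tractability at each fixed width, and under ETH the degree of the polynomial must grow linearly with the width. With probabilistic strategies, no tolerance below $\frac12$ helps at width 19.

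The obstacle that Belardinelli et al. saw in probabilistic strategies was their infinite number. For approximation on narrow models, Corollary 1 and Theorem 2 make this more precise. Strategies whose positive probabilities are at least $2^{-\mathrm{poly}(|\mathcal G|)}$ can be handled in polynomial time, and the hardness comes from strategies with far smaller probabilities.

Several questions remain open. We have not optimised the constant 19, and we do not know whether probabilistic values can be approximated in polynomial time at width 2. We also do not know whether $\Delta_2^P$-hardness holds at width 2 or 3. Finally, for exact thresholds with probabilistic strategies on models of bounded width, we have proved NP-hardness but no matching upper bound.
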